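# Bregman proximal methods in Hilbert spaces: removing pseudomonotonicity, and going beyond paramonotone operators on polyhedral zones

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the generalized proximal point method of Kaplan and Tichatschke (2002) for variational inequalities with maximal monotone operators in Hilbert spaces. Under their conditions on the data approximation and the regularizing functional, weak convergence follows from paramonotonicity alone. It also holds if some solution lies in the zone and the constrained operator is maximal monotone.

The main part of the paper treats boundary solutions for operators that are not paramonotone. There we assume a polyhedral zone whose closure contains the feasible set, an integrability property of the functional, a constraint qualification on faces, and summable distance errors for the approximating sets. The iterates then converge weakly to a solution if and only if their weak limit points form a relatively compact set modulo the directions of the solution set. This gives convergence for affine (possibly unbounded) and analytic operators on polyhedra, and for operators that are strictly monotone modulo a finite-dimensional subspace. Under the same assumptions, no further condition on the operator is needed if at most one constraint is degenerate.

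**Keywords:** variational inequalities, monotone operators, interior proximal methods, Bregman function, paramonotonicity

## 1. Introduction

Let $X$ be a real Hilbert space, identified with its dual. Given a closed convex set $K\subset X$ and a maximal monotone operator $\mathcal Q:X\to2^X$, consider the problem

$$(P)\qquad\text{find }x^*\in K\text{ and }q^*\in\mathcal Q(x^*)\text{ with }\langle q^*,x-x^*\rangle\ge0\quad\forall x\in K.$$

Its solution set $X^*$ is assumed to be nonempty.

Proximal methods with a Bregman function $h$ keep their iterates in an open convex set $S$, the zone of $h$. Near the boundary of $S$ a short step need not mean a small residual, so limit points are hard to identify as solutions. In Hilbert spaces, Burachik and Iusem (1998) identified them for operators that are both pseudomonotone and paramonotone.

Kaplan and Tichatschke (2002), cited below as [KT], introduced the generalized proximal point method (GPPM). It allows inexact steps, approximations of $K$ and $\mathcal Q$, and a degenerate $h$ compensated by a reserve of monotonicity of $\mathcal Q$. Their Theorem 2 gives weak convergence in three cases:

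- (D1) The relevant part of $D(\mathcal Q)$ has its closure in $S$, and $\nabla h$ is Lipschitz on closed bounded subsets of $S$. Further regularity is required, including maximality of $\mathcal Q$ plus the normal cone operator of $K\cap\bar S$.
- (D2) $\mathcal Q$ is the subdifferential of a convex functional that is continuous at a point of $K$.
- (D3) $\mathcal Q$ is paramonotone and has a property of pseudomonotonicity type, the Ψ-property. If enlargements are used, $\mathcal Q$ must also be bounded on bounded sets near the feasible region.

In finite dimensions, Solodov and Svaiter (2000) removed pseudomonotonicity. Finite-dimensional schemes that avoid paramonotonicity were given by Auslender, Teboulle and Ben-Tiba (1999) and by Burachik and Dutta (2010). Kaplan and Tichatschke (2004) studied two particular non-paramonotone classes, namely Lagrangian saddle point problems of convex programs and finite-dimensional complementarity problems. Chen, Fan and So (2026) treat convergence of the iterates in finite-dimensional optimization.

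The work closest to our technique is Orabona (2026), which proves convergence of optimistic multiplicative weights for smooth convex-concave problems on simplices. We take one idea from it: view a limit point as a solution on a face, and bound the resulting defect by the slacks that the method is driving away from zero. In finite dimensions a sequence trapped in this way converges, because its Bregman distance to a limit point becomes small. That is not true of weak limit points, and a global argument is needed.

We obtain the following improvements of Theorem 2 in [KT].

- With no new assumptions, D2 and D3 are replaced by paramonotonicity alone. D1 is replaced by the existence of one solution in $S$, together with maximality of the constrained operator.
- Under the additional conditions C1–C4 of Section 2, we give a necessary and sufficient condition for weak convergence. It holds for affine and for analytic operators if $K$ is polyhedral. It also holds if the reserve of monotonicity has a finite-dimensional kernel. Paramonotonicity is not required, and all solutions may lie on the boundary of $S$.
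- Under C1–C4, weak convergence holds without any further condition on $\mathcal Q$ if at most one constraint of the zone is degenerate.

Section 2 describes the method and the assumptions, and Section 3 derives two properties of the Lyapunov function. Section 4 contains the basic convergence analysis. Section 5 treats limit points on the boundary and ends with the main result, Theorem 2. The Appendix checks the assumptions in examples.

## 2. Generalized proximal point method

We write $\mathcal N_C$ for the normal cone operator of a convex set $C$, and $\rightharpoonup$ for weak convergence. A polyhedron is a finite intersection of closed half-spaces. The operator $\mathcal Q$ is *paramonotone* on $\bar S$ if $q\in\mathcal Q(x)$, $q'\in\mathcal Q(x')$, $x,x'\in\bar S$ and $\langle q-q',x-x'\rangle=0$ imply $q\in\mathcal Q(x')$ and $q'\in\mathcal Q(x)$.

We use the following standard facts (see Bauschke and Combettes, 2017). A maximal monotone operator has a closed graph and a convex set of zeros, and its domain has a convex closure. The sum of two maximal monotone operators $\mathcal A_1,\mathcal A_2$ is maximal monotone if $0\in\operatorname{int}(D(\mathcal A_1)-D(\mathcal A_2))$. The Gâteaux gradient of a continuous convex functional on an open set is norm-to-weak continuous.

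Let $\mathcal B$ be a bounded, symmetric, monotone linear operator, and put $|x|_{\mathcal B}^2=\langle\mathcal Bx,x\rangle$. For $h:\bar S\to\mathbb R$, $x\in\bar S$ and $y\in S$, set

$$\eta(x)=h(x)+\tfrac12|x|_{\mathcal B}^2,\qquad\Gamma(x,y)=\eta(x)-\eta(y)-\langle\nabla\eta(y),x-y\rangle,$$

and $\Gamma_1(x,y)=\min\{\alpha\|x-y\|^2,\Gamma(x,y)+1\}$ with a fixed $\alpha>0$.

The data are approximated by closed convex sets $K^k\supset K$ and operators $\mathcal Q^k\supset\mathcal Q$ satisfying

$$\langle q^k-q,x-u\rangle\ge|x-u|_{\mathcal B}^2-\epsilon_k\qquad\forall\,q^k\in\mathcal Q^k(x),\ q\in\mathcal Q(u).\tag{1}$$

The enlargements used in [KT] have this property; it is relation (2) there. Put $V^k=S\cap D(\mathcal Q^k)\cap K^k$.

**GPPM.** Choose $x^1\in S$. Given $x^k$, find $x^{k+1}\in V^k$ and $q^k\in\mathcal Q^k(x^{k+1})$ such that

$$\langle q^k+\chi_k(\nabla h(x^{k+1})-\nabla h(x^k)),x-x^{k+1}\rangle\ge-\delta_k\sqrt{\Gamma_1(x,x^{k+1})}\quad\forall x\in K^k\cap\bar S.\tag{2}$$

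The first two groups of conditions come from [KT].

**Assumption 1** (approximation and parameters).

- (A1) Each $\mathcal Q+\mathcal N_{K^k}$ is maximal monotone.
- (A2) Each $S\cap D(\mathcal Q)\cap K^k$ is nonempty.
- (A3) $\mathcal Q-\mathcal B$ is monotone.
- (A4) Weak limit points of sequences $v^k\in V^k$ lie in $K\cap D(\mathcal Q)$.
- (A5) For each $x^*\in X^*\cap\bar S$ there are $q^*$ as in (P) and $c\ge0$ such that every sequence $v^k\in V^k$ admits $w^k\in K\cap S$ with $\langle q^*,w^k-v^k\rangle\le c(\Gamma(x^*,v^k)+1)\varphi_k$.
- (A6) $0<\chi_k\le1$, $\ \varphi_k,\delta_k,\epsilon_k\ge0$, and $e_k:=(\varphi_k+\delta_k+\epsilon_k)/\chi_k$ is summable.

**Assumption 2** (regularizing functional).

- (B1) $h$ is convex and continuous on $\bar S$.
- (B2) $h$ is Gâteaux differentiable on $S$.
- (B3) $\eta$ is strictly convex on $\bar S$.
- (B4) $X^*\cap\bar S\ne\emptyset$.
- (B5) $\Gamma(x,\cdot)$ has bounded sublevel sets for each $x\in\bar S$.
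- (B6) If $v^k,y^k\in S$ both converge weakly to $v$ and $\Gamma(v^k,y^k)\to0$, then $\Gamma(v,v^k)-\Gamma(v,y^k)\to0$.
- (B7) If $\{v^k\}\subset\bar S$ is bounded, $S\ni y^k\rightharpoonup y$ and $\Gamma(v^k,y^k)\to0$, then $v^k\rightharpoonup y$.
- (B8) If $S\ni v^k\rightharpoonup v$, $S\ni y^k\rightharpoonup y$ and $v\ne y$, then $\liminf|\langle\nabla\eta(v^k)-\nabla\eta(y^k),v-y\rangle|>0$.
- (B9) $\nabla\eta$ maps $S$ onto $X$.

Our B7 is the version of Burachik and Iusem (1998). It is weaker than the one in [KT], which demands $\|v^k-y^k\|\to0$.

*From now on all these conditions except A4 are in force. A4 is used only where it is named.* By Theorem 1 of [KT], which needs neither A4 nor B7, problem (2) with $\mathcal Q^k=\mathcal Q$ and $\delta_k=0$ has a solution in $S$. Hence every step can be carried out. We let $\{x^k\}$ be any sequence generated by the GPPM.

The third group of conditions is needed only for the boundary analysis in Section 5.

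**Assumption 3** (boundary of the zone).

- (C1) $S=\{x:\ell_i(x)>0,\ i=1,\dots,m\}$ with $\ell_i(x)=\langle a_i,x\rangle-b_i$, and $K\subset\bar S$.
- (C2) For each $d\in X$ and $r>0$ there is a nonincreasing integrable function $\theta:(0,1]\to[0,\infty)$ such that $\langle\nabla h(x),d\rangle\ge-\theta(s)$ whenever $x\in S$, $\|x\|\le r$ and $x-sd\in\bar S$.
- (C3) $\mathcal Q+\mathcal N_K+\mathcal N_{G_I}$ is maximal monotone for each $I\subset I^*$, where
$$I^*=\{i:\ell_i=0\text{ on }X^*\},\qquad G_I=\{x\in\bar S:\ell_i(x)=0\ \forall i\in I\}.$$
- (C4) There is $c\ge0$ with $\operatorname{dist}(v,K)\le c\varphi_k$ for all $k$ and all $v\in V^k$.

**Remark 1.** For bounded zones in $\mathbb R^n$, the classical Bregman axioms already force polyhedrality when $h$ is a Legendre function (Pauwels, 2023). Condition C2 holds for entropy-type barriers and for every $h$ that is Hölder continuous on bounded sets (Lemma A.1). Condition C3 holds, for example, if $K$ is polyhedral and contained in $\operatorname{int}D(\mathcal Q)$. Condition C4 is the distance estimate that Remark 1 of [KT] proposes for checking A5. It is trivial if $K^k=K$.

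**Definition 1.** Under C1, an index $i\in I^*$ is *nondegenerate* if there are $x^+\in X^*$, $q^+\in\mathcal Q(x^+)$ and $\sigma>0$ with
$$\langle q^+,x-x^+\rangle\ge\sigma\ell_i(x)\qquad\forall x\in K.$$
The other indices in $I^*$ are *degenerate*.

Thus a degenerate constraint is active at all solutions and never has a positive multiplier.

## 3. Two properties of the Lyapunov function

For $u,w\in\bar S$ and $y\in S$ we have

$$\Gamma(u,y)-\Gamma(w,y)=\eta(u)-\eta(w)-\langle\nabla\eta(y),u-w\rangle.\tag{3}$$

If $w=(1-t)u+tu'$ with $u,u'\in\bar S$ and $0<t<1$, then $(1-t)\Gamma(u,y)+t\Gamma(u',y)-\Gamma(w,y)$ does not depend on $y$. Since $\Gamma\ge0$, this gives:

**Property (∗).** For such $u,u',w$ and any $\{y^n\}\subset S$, the sequence $\Gamma(w,y^n)$ is bounded if and only if both $\Gamma(u,y^n)$ and $\Gamma(u',y^n)$ are bounded.

**Lemma 1.** *If $S\ni y^n\rightharpoonup y$, then $\Gamma(y,y^n)$ is bounded.*

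*Proof.* Put $y^n(t)=y+t(y^n-y)$ and $f_n(t)=\eta(y^n(t))$. For $0<t\le1$ let

$$g_n(t)=\Gamma(y,y^n(t))=f_n(0)-f_n(t)+tf_n'(t).$$

This function is continuous. Convexity gives $g_n(t)-g_n(s)\ge s(f_n'(t)-f_n'(s))\ge0$ for $s<t$. Hence

$$\Gamma(y^n(s),y^n(t))\le(t-s)(f_n'(t)-f_n'(s))\le\frac{t-s}{s}\,(g_n(t)-g_n(s)).\tag{4}$$

For $t\le1/2$ we also have $g_n(t)\le f_n(0)-2f_n(t)+f_n(2t)$. As $\{y^n\}$ is bounded and $\eta$ is continuous at $y$, there is $t_0>0$ with $g_n(t_0)\le1$ for all $n$.

Suppose $g_n(1)\to\infty$ along a subsequence. Then there are $t_0\le s_n<t_n\le1$ with $g_n(t_n)-g_n(s_n)=1$ and $t_n-s_n\to0$. By (4), $\Gamma(y^n(s_n),y^n(t_n))\to0$. Both arguments converge weakly to $y$, so B6 yields $g_n(t_n)-g_n(s_n)\to0$, a contradiction. ∎

The next statement is an analogue of the inequality of Opial (1967), valid up to the boundary of $S$.

**Lemma 2.** *If $S\ni y^n\rightharpoonup y$ and $x\in\bar S\setminus\{y\}$, then $\liminf\,[\Gamma(x,y^n)-\Gamma(y,y^n)]>0$.*

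*Proof.* Let $d=x-y$. By B3 and continuity, there is $t\in(0,\frac12)$ with

$$\sigma:=\frac{\eta(y+\frac12d)-\eta(y+td)}{\frac12-t}<\eta(x)-\eta(y).$$

By (3), it suffices to prove $\limsup\langle\nabla\eta(y^n),d\rangle\le\sigma$.

Fix $z\in S$ and put $z^n(\tau)=(1-\frac1n)(y+\tau d)+\frac1nz\in S$ for $\tau\in[0,1]$ and $n\ge2$. By convexity,

$$\langle\nabla\eta(z^n(0)),d\rangle\le\langle\nabla\eta(z^n(t)),d\rangle\le\frac{\eta(z^n(\frac12))-\eta(z^n(t))}{(1-\frac1n)(\frac12-t)}\to\sigma.$$

If the claim fails, then $\langle\nabla\eta(y^n),d\rangle>\langle\nabla\eta(z^n(t)),d\rangle$ for infinitely many $n$. For these $n$, the intermediate value theorem gives $v^n\in[z^n(0),y^n]$ with $\langle\nabla\eta(v^n)-\nabla\eta(z^n(t)),d\rangle=0$. Since $v^n\rightharpoonup y$ and $z^n(t)\to y+td$, this contradicts B8. ∎

## 4. Convergence analysis

Put $\lambda_k=1/\chi_k\ge1$ and $p^k=\nabla\eta(x^k)$. Let $\Omega$ be the set of weak limit points of $\{x^k\}$. The letter $C$ denotes nonnegative constants independent of $k$. The next lemma is Lemma 2 of [KT] in the slightly stronger form that we need.

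**Lemma 3.** *For each $x^*\in X^*\cap\bar S$, the sequence $\Gamma(x^*,x^k)$ converges and $|x^k-x^*|_{\mathcal B}\to0$. The iterates are bounded, $\sum_k\Gamma(x^{k+1},x^k)<\infty$, and $x^{k+1}-x^k\rightharpoonup0$. For each $u\in K\cap\bar S$ there is $C$ such that*

$$\Gamma(u,x^{k+1})\le\Gamma(u,x^k)-\lambda_k\langle q,x^{k+1}-u\rangle+Ce_k\qquad\forall k,\ \forall q\in\mathcal Q(u).\tag{5}$$

*Proof.* Let $D(x,y)=\Gamma(x,y)-\frac12|x-y|_{\mathcal B}^2\ge0$ be the Bregman distance of $h$. Take $x=u$ in (2), and use (1) and the identity

$$\langle\nabla h(x^{k+1})-\nabla h(x^k),u-x^{k+1}\rangle=D(u,x^k)-D(u,x^{k+1})-D(x^{k+1},x^k).$$

Since $\lambda_k\ge1$, we get

$$\Gamma(u,x^{k+1})+r_k\le\Gamma(u,x^k)-\lambda_k\langle q,x^{k+1}-u\rangle+\lambda_k\epsilon_k+\lambda_k\delta_k\sqrt{\Gamma_1(u,x^{k+1})},\tag{6}$$

where

$$r_k=D(x^{k+1},x^k)+\tfrac12|x^{k+1}-u|_{\mathcal B}^2+\tfrac12|x^k-u|_{\mathcal B}^2\ge\tfrac12\Gamma(x^{k+1},x^k).$$

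Choose $(u,q)=(x^*,q^*)$ from A5 and put $g_k=\Gamma(x^*,x^k)+1$. Then $-\langle q^*,x^{k+1}-x^*\rangle\le cg_{k+1}\varphi_k$ and $\sqrt{\Gamma_1(x^*,x^{k+1})}\le g_{k+1}$. Hence

$$(1-Ce_k)g_{k+1}+r_k\le g_k.$$

By A6, $g_k$ converges and $\sum r_k<\infty$. Now B5 gives boundedness of the iterates. Applying B7 to weakly convergent subsequences gives $x^{k+1}-x^k\rightharpoonup0$. Finally, $\Gamma_1(u,x^{k+1})$ is bounded, so (6) implies (5). ∎

We say that a pair $(u,q)$ with $u\in K\cap\bar S$ and $q\in\mathcal Q(u)$ *refutes* a point $y$ if $\langle q,y-u\rangle>0$.

**Lemma 4.**

(i) *If $x^{k_n}\rightharpoonup y$ and $(u,q)$ refutes $y$, then $\Gamma(u,x^{k_n})\to\infty$.*

(ii) *If the whole sequence converges weakly to $y$, no pair refutes $y$.*

(iii) *There is at most one $y\in\Omega$ for which $\Gamma(y,x^k)$ converges.*

*Proof.* (i) Let $2\gamma=\langle q,y-u\rangle$ and fix $N$. By Lemma 3, $x^{k_n+i}\rightharpoonup y$ for $i=1,\dots,N$. Summing (5) over these steps gives $0\le\Gamma(u,x^{k_n})-N\gamma+o(1)$. As $N$ is arbitrary, the claim follows.

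(ii) Otherwise (5) would give $\Gamma(u,x^k)\to-\infty$.

(iii) For two such points, Lemma 2 would make each of the two limits strictly larger than the other. ∎

**Lemma 5.** *Let A4 hold. Then $\Omega\subset X^*$ in each of the following cases:*

(i) *$\mathcal Q$ is paramonotone on $\bar S$;*

(ii) *$X^*\cap S\ne\emptyset$ and $\mathcal Q+\mathcal N_K$ is maximal monotone.*

*Proof.* Let $x^{k_n}\rightharpoonup y$. By A4, $y\in K\cap D(\mathcal Q)\cap\bar S$.

(i) Take $x^*\in X^*\cap\bar S$ with $q^*$ as in (P), and let $u=y+t(x^*-y)$, $0<t<1$.

We first show that $u\in D(\mathcal Q)$. By A1, the closure of $D(\mathcal Q)\cap K^k$ is convex. It therefore contains $u$, and by A2 it contains a point of $S$. The segment joining these two points lies in $S$, except possibly for $u$. Since $S$ is open, there is $v^k\in S\cap D(\mathcal Q)\cap K^k$ with $\|v^k-u\|<1/k$. Now A4 gives $u\in D(\mathcal Q)$.

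Take $q\in\mathcal Q(u)$. By Lemmas 1 and 3 and Property (∗), $\Gamma(u,x^{k_n})$ is bounded. Lemma 4(i) gives $\langle q,u-y\rangle\ge0$, and hence $\langle q,x^*-u\rangle\ge0$. Together with $\langle q^*,u-x^*\rangle\ge0$ and monotonicity, this yields

$$\langle q-q^*,u-x^*\rangle=0,\qquad\langle q^*,y-x^*\rangle=0.$$

Paramonotonicity gives $q^*\in\mathcal Q(u)$. Letting $t\to0$, we get $q^*\in\mathcal Q(y)$. Moreover $\langle q^*,x-y\rangle=\langle q^*,x-x^*\rangle\ge0$ on $K$, so $y\in X^*$.

(ii) Take $x^*\in X^*\cap S$. For each $d$ we have $x^*\pm td\in S$ for small $t$. By (∗) and (3), $\langle p^k,d\rangle$ is bounded, and so $\{p^k\}$ is bounded. Thus $\Gamma(u,x^k)$ is bounded for every $u\in\bar S$, and no pair refutes $y$.

By B9, after passing to a subsequence, $p^{k_n}\rightharpoonup\nabla\eta(z)$ for some $z\in S$. Condition B8, applied to $x^{k_n}$ and the constant sequence $z$, shows that $y=z\in S$.

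For $t>0$ define $y_t$ by $(y-y_t)/t\in(\mathcal Q+\mathcal N_K)(y_t)$. As $y$ lies in the domain of this operator, $y_t\to y$ as $t\to0$. So $y_t\in K\cap S$ for small $t$. Since $y\in K$ and no pair refutes $y$, we have $\langle y-y_t,y_t-y\rangle\ge0$. Hence $y_t=y$ and $0\in(\mathcal Q+\mathcal N_K)(y)$. ∎

## 5. Limit points on the boundary of the zone

*Conditions C1–C4 are assumed in Lemmas 6–10 and in Theorem 1.* By C4, $\Omega\subset K$. For $I\subset I^*$ put

$$Z_I=\{y:0\in\mathcal Q(y)+\mathcal N_K(y)+\mathcal N_{G_I}(y)\}.$$

The points of $Z_I$ solve the variational inequality restricted to $K\cap G_I$, and $Z_\emptyset=X^*$.

By C3, $X^*$ is convex, so we can fix $x^*\in X^*$ with $\ell_i(x^*)>0$ for all $i\notin I^*$. If $d$ is orthogonal to all $a_i$ with $i\in I^*$, then $x^*\pm td\in\bar S$ for small $t$. Thus (∗) and (3) give

$$\sup_k|\langle p^k,d\rangle|<\infty\qquad\text{if }\langle a_i,d\rangle=0\ \ \forall i\in I^*.\tag{7}$$

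The weak closure $Y$ of $\{x^k\}$ is weakly compact and lies in a separable subspace. Its weak topology is therefore given by a metric $\varrho$, and Lemma 3 implies $\varrho(x^{k+1},x^k)\to0$.

For $y\in\Omega$ let $I(y)=\{i\in I^*:\ell_i(y)=0\}$. A maximum over the empty set is taken to be $0$.

**Lemma 6.** *Let $y\in\Omega$ and $I\subset I(y)$.*

(i) *If $y\notin Z_I$, then $y$ is refuted by a pair $(u,q)$ with $u\in G_I$.*

(ii) *$y\in Z_{I(y)}$.*

(iii) *If $y\in Z_I$, then for all $k$*

$$\Gamma(y,x^{k+1})\le\Gamma(y,x^k)+C\lambda_k\max_{i\in I}\ell_i(x^{k+1})+Ce_k.\tag{8}$$

*Proof.* (i) By C3, there are $u\in K\cap G_I$, $q\in\mathcal Q(u)$ and $\nu\in\mathcal N_K(u)+\mathcal N_{G_I}(u)$ with $\langle q+\nu,u-y\rangle<0$. Since $y\in K\cap G_I$, we have $\langle\nu,u-y\rangle\ge0$.

(ii) Let $x^{k_n}\rightharpoonup y$ and $w=\frac12(y+x^*)$. By Lemma 1 and (∗), $\Gamma(w,x^{k_n})$ is bounded. The constraints active at $w$ are exactly those in $I(y)$. Hence, for each $u\in G_{I(y)}$, the segment from $u$ to $w$ can be prolonged beyond $w$ within $\bar S$. By (∗), $\Gamma(u,x^{k_n})$ is bounded. Now apply Lemma 4(i) and part (i).

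(iii) Choose $q\in\mathcal Q(y)$ with $-q=\nu_1+\nu_2$, $\nu_1\in\mathcal N_K(y)$, $\nu_2\in\mathcal N_{G_I}(y)$. By C4, $\langle\nu_1,x^{k+1}-y\rangle\le C\varphi_k$. The vector $\nu_2$ is a linear combination of the $a_i$ active at $y$, with nonpositive coefficients for $i\notin I$. Hence $\langle\nu_2,x^{k+1}-y\rangle\le C\max_{i\in I}\ell_i(x^{k+1})$. Insert both bounds into (5). ∎

In particular, Lemmas 4(ii) and 6(i) show that *if $\{x^k\}$ converges weakly, its limit solves (P).*

We now estimate the middle term in (8). By *windows* we mean pairs of indices $k_n\le k_n'$ with $k_n\to\infty$.

**Lemma 7.** *Let $y\in\Omega$, $I\subset I(y)$ and $y\notin Z_I$. Take $(u,q)$ from Lemma 6(i), and put $\gamma=\frac12\langle q,y-u\rangle$,*

$$\rho_I(x)=\min_{i\in I(y)\setminus I}\ell_i(x),$$

$$U=\{x:\langle q,x-u\rangle>\gamma,\ \ \ell_i(x)>\tfrac12\ell_i(y)\text{ whenever }\ell_i(y)>0\}.$$

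*Suppose that windows $k_n\le k_n'$ satisfy, with a fixed $c>0$,*

$$\sum_{i=k}^{k_n'-1}\lambda_i\le c\,(\Gamma(u,x^k)+1)\qquad(k_n\le k<k_n').\tag{9}$$

*Then*

$$\sum_{k_n\le k<k_n',\ x^{k+1}\in U}\lambda_k\rho_I(x^{k+1})\to0.$$

*Condition (9) holds if $x^k\in U$ for $k_n\le k\le k_n'$.*

*Proof.* The set $I(y)\setminus I$ is nonempty by Lemma 6(ii). The last assertion follows by summing (5).

*Step 1: a direction in which the iterates can be shifted.* Let $d=u-(1+R)x^*+Ry$. Choose $R>0$ so large that $\langle a_i,d\rangle\le0$ for all $i\notin I^*$ with $\ell_i(y)=0$. For $i\in I$ we have $\langle a_i,d\rangle=0$. Every other index belongs to $I(y)\setminus I$ or satisfies $\ell_i(y)>0$. Since the iterates are bounded, there is $\kappa>0$ such that the numbers

$$t_k=\kappa\rho_I(x^k)\ \text{ if }x^k\in U,\qquad t_k=0\ \text{ otherwise},$$

satisfy $t_k\le1$ and $x^k-t_kd\in\bar S$.

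Put $\mu_k=-\langle p^k,d\rangle$. By (3), $\mu_k$ differs by a constant from $\Gamma(u,x^k)-(1+R)\Gamma(x^*,x^k)+R\Gamma(y,x^k)$. Hence, for some $C_0\ge0$,

$$\Gamma(u,x^k)+1\le\mu_k+C_0\qquad\forall k.\tag{10}$$

As $\mathcal B$ is bounded, C2 also holds for $\eta$. Let $\theta$ be the corresponding function for $d$ and $r=\sup_k\|x^k\|+\|d\|$.

*Step 2: $t_k\to0$.* Otherwise there is a subsequence in $U$ with $t_k\ge t>0$ and $x^k\rightharpoonup y'$. The pair $(u,q)$ refutes $y'$, so $\mu_k\to\infty$ along this subsequence by Lemma 4(i) and (10). But $\mu_k\le\theta(t_k)\le\theta(t)$.

*Step 3: a bound for one iteration.* We claim that

$$\int_0^{t_{k+1}}(\mu_k-\theta(s))_+\,ds\le\Gamma(x^{k+1},x^k).\tag{11}$$

Assume $t=t_{k+1}>0$. For $0<s\le t$, the point $x_s=x^{k+1}-(t-s)d$ lies in $S$, and $x_s-sd\in\bar S$. Thus the nonnegative function $f(s)=\Gamma(x_s,x^k)$ satisfies

$$f'(s)=\langle\nabla\eta(x_s),d\rangle+\mu_k\ge\mu_k-\theta(s).$$

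Since $\theta$ is nonincreasing, the set $\{s\in(0,t]:\mu_k>\theta(s)\}$ is empty or an interval with right endpoint $t$. Integrating over it gives (11).

*Step 4: summation.* Fix a window and put $M_k=c^{-1}\sum_{i=k}^{k_n'-1}\lambda_i$ and $\Theta=\theta+C_0$. By (9) and (10), for $k_n\le k<k_n'$ and every $s$,

$$\frac{\lambda_k}{c}=M_k-M_{k+1}\le(\mu_k-\theta(s))_++\big[\min\{M_k,\Theta(s)\}-\min\{M_{k+1},\Theta(s)\}\big].$$

The brackets are nonnegative, and their sum over $k$ is at most $\Theta(s)$. Integrate over $(0,t_{k+1})$, sum over $k$ and use (11). With $\tau_n=\sup_{k>k_n}t_k$, we obtain

$$\frac1c\sum_{k=k_n}^{k_n'-1}\lambda_kt_{k+1}\le\sum_{k\ge k_n}\Gamma(x^{k+1},x^k)+\int_0^{\tau_n}\Theta(s)\,ds.$$

Both terms tend to zero, by Lemma 3, Step 2 and the integrability of $\theta$. ∎

The next lemma says that, near any weak limit point, the iterates behave asymptotically as if that point were a solution.

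**Lemma 8.** *Each $y\in\Omega$ has a weakly open neighbourhood $U_y$ such that*

$$\limsup_n\,[\Gamma(y,x^{k_n'})-\Gamma(y,x^{k_n})]\le0\tag{12}$$

*for all windows with $x^k\in U_y$ for $k_n\le k\le k_n'$.*

*Proof.* Let $\mathcal J$ be the family of sets $J\subset I(y)$ with $y\notin Z_J$. Let $U_y$ be the intersection of the corresponding neighbourhoods from Lemma 7, with $U_y=X$ if $\mathcal J$ is empty.

For a given $k$, order $I(y)$ by increasing values of $\ell_i(x^{k+1})$. Let $I$ be the shortest initial segment with $y\in Z_I$. It exists by Lemma 6(ii). If $I\ne\emptyset$, deleting its last element gives a set $J\in\mathcal J$ with $\max_{i\in I}\ell_i(x^{k+1})=\rho_J(x^{k+1})$. There are only finitely many sets $I$, so (8) yields

$$\Gamma(y,x^{k+1})\le\Gamma(y,x^k)+C\lambda_k\sum_{J\in\mathcal J}\rho_J(x^{k+1})+Ce_k.$$

Sum over the window and apply Lemma 7. ∎

Let $L$ be the closed linear span of $X^*-X^*$.

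**Theorem 1.** *Let A1–A3, A5, A6, B1–B9 and C1–C4 hold. Then $\{x^k\}$ converges weakly to a solution of (P) if and only if the orthogonal projection of $\Omega$ onto $L^\perp$ is relatively compact in norm.*

*Proof.* Necessity is clear. For sufficiency we select a limit point by an extremal property, in the spirit of the asymptotic centres of Edelstein (1972). Define

$$\beta=\inf\Big\{\liminf_n\Gamma(y,x^{k_n}):\ k_n\to\infty,\ x^{k_n}\rightharpoonup y\Big\}.$$

By Lemma 1, $0\le\beta<\infty$.

*Step 1: directions in which $p^k$ converges.* Let $L_0$ be the closure of

$$\{d\in\operatorname{span}(X^*-X^*):\langle a_i,d\rangle=0,\ i=1,\dots,m\}.$$

It has finite codimension in $L$, so the projection of the bounded set $\Omega$ onto $L_0^\perp$ is also relatively compact. By (3) and Lemma 3, $\langle p^k,d\rangle$ converges for $d$ in a dense subspace of $L_0$. By (7) and the uniform boundedness principle, there is $\pi\in L_0$ with $\langle p^k,d\rangle\to\langle\pi,d\rangle$ for all $d\in L_0$.

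*Step 2: $\beta$ is attained.* Choose $y_j\in\Omega$ and associated subsequences for which the lower limit in the definition of $\beta$ is less than $\beta+1/j$. We may assume $y_j\rightharpoonup y\in\Omega$. By Step 1,

$$y_j-y=d_j+w_j,\qquad L_0\ni d_j\rightharpoonup0,\qquad\|w_j\|\to0.$$

Choose increasing indices $k_j$ with

$$\varrho(x^{k_j},y_j)<\tfrac1j,\qquad\Gamma(y_j,x^{k_j})<\beta+\tfrac1j,\qquad|\langle p^{k_j}-\pi,d_j\rangle|<\tfrac1j.$$

Then $x^{k_j}\rightharpoonup y$ and $\langle p^{k_j},d_j\rangle\to0$.

Fix $R>0$. We have $\ell_i(y+Rw_j)=\ell_i(y)+R(\ell_i(y_j)-\ell_i(y))$, so $y+Rw_j\in\bar S$ for large $j$. By (3) and the continuity of $\eta$,

$$0\le\Gamma(y+Rw_j,x^{k_j})=\Gamma(y,x^{k_j})-R\langle p^{k_j},w_j\rangle+o(1).$$

The numbers $\Gamma(y,x^{k_j})$ are bounded by Lemma 1, and $R$ is arbitrary. Hence $\limsup\langle p^{k_j},w_j\rangle\le0$. Finally,

$$\Gamma(y,x^{k_j})=\Gamma(y_j,x^{k_j})+\eta(y)-\eta(y_j)+\langle p^{k_j},d_j+w_j\rangle.$$

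The weak lower semicontinuity of $\eta$ now gives $\limsup\Gamma(y,x^{k_j})\le\beta$.

*Step 3: the iterates cannot leave $y$.* Suppose that $x^k\not\rightharpoonup y$. Then infinitely many iterates lie outside some weakly open neighbourhood $U\subset U_y$ of $y$. For large $j$, let $k_j'+1$ be the first index after $k_j$ at which the sequence is outside $U$.

Along a subsequence, $x^{k_j'}\rightharpoonup y'$. By Lemma 3, also $x^{k_j'+1}\rightharpoonup y'$, so $y'\notin U$ and $y'\ne y$. Lemmas 2 and 8 give

$$\limsup\Gamma(y',x^{k_j'})<\limsup\Gamma(y,x^{k_j'})\le\beta,$$

contrary to the definition of $\beta$. Thus $x^k\rightharpoonup y$, and $y\in X^*$ by the observation following Lemma 6. ∎

The criterion concerns only the weak limit points and asks for no compactness of the iterates. We verify it for two classes of operators. A single-valued $\mathcal Q:X\to X$ is called *analytic* if $t\mapsto\langle\mathcal Q(x+td),w\rangle$ is real analytic on $\mathbb R$ for all $x,d,w\in X$.

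**Lemma 9.** *The criterion of Theorem 1 is satisfied in each of the following cases.*

(a) *$K$ is polyhedral, and $\mathcal Q$ is single-valued and either analytic, or affine on a dense affine subspace $D(\mathcal Q)$. In this case C3 holds automatically.*

(b) *There is a finite-dimensional subspace $F$ such that $q\in\mathcal Q(x)$, $q'\in\mathcal Q(x')$ and $\langle q-q',x-x'\rangle=0$ imply $x-x'\in F$. This is so if $\dim\ker\mathcal B<\infty$.*

*Proof.* (a) For the polyhedron $P=K\cap G_I$ we have $\mathcal N_P=\mathcal N_K+\mathcal N_{G_I}$. It contains a closed affine subspace of finite codimension, so $D(\mathcal Q)-P=X$. The sum theorem gives C3.

Let $E$ be the span of the normals of all constraints defining $K$ and $S$. For $y\in\Omega$, let $H$ be the affine subspace on which those of these constraints that are active at $y$ hold with equality. Only finitely many $H$ occur, and $(H-H)^\perp\subset E$. By Lemma 6(ii), the pair $(y,\mathcal Q(y))$ belongs to

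$$\mathcal Z=\{(x,\mathcal Q(x)):x\in H\cap D(\mathcal Q),\ \mathcal Q(x)\perp H-H\}.$$

We claim that $\mathcal Z$ is an affine subspace. For affine $\mathcal Q$ this is obvious. For analytic $\mathcal Q$, let $(y_t,q_t)$, $t\in\mathbb R$, be the line through two elements $(y_0,q_0)$ and $(y_1,q_1)$ of $\mathcal Z$. Since $\langle q_1-q_0,y_1-y_0\rangle=0$, the function $t\mapsto\langle\mathcal Q(x)-q_t,x-y_t\rangle$ is affine for every $x$. It is nonnegative at $0$ and $1$, hence on $[0,1]$. Maximality gives $\mathcal Q(y_t)=q_t$ on $[0,1]$, and analyticity extends this to all $t$. This proves the claim.

The directions of $\mathcal Z$ of the form $(d,0)$ with $d\perp E$ form a subspace of finite codimension in $\mathcal Z-\mathcal Z$. For such a direction, $\mathcal Q(y+td)=\mathcal Q(y)$ for all real $t$. Monotonicity then forces $\langle\mathcal Q(x)-\mathcal Q(y),d\rangle=0$ for all $x\in D(\mathcal Q)$. It follows that

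$$\langle\mathcal Q(x)-\mathcal Q(x^*),x-x^*-d\rangle\ge0\qquad\forall x\in D(\mathcal Q),$$

so $\mathcal Q(x^*+d)=\mathcal Q(x^*)$ by maximality. As $K+d=K$, we get $x^*+d\in X^*$, and thus $d\in L$.

Hence the bounded set $\Omega$ lies in the sum of $L$ and a finite-dimensional subspace.

(b) Let $y\in\Omega$. By Lemma 6(ii), there is $q\in\mathcal Q(y)$ with $\langle q,x^*-y\rangle\ge0$. Also $\langle q^*,y-x^*\rangle\ge0$. Thus $\langle q-q^*,y-x^*\rangle=0$, and $\Omega\subset x^*+F$. By A3, one may take $F=\ker\mathcal B$. ∎

With at most one degenerate constraint, no compactness has to be verified.

**Lemma 10.** *If at most one index is degenerate, then $\{x^k\}$ converges weakly to a solution of (P).*

*Proof.* Let $I^+$ be the set of nondegenerate indices. Definition 1, C4 and (5) give

$$\sum_k\lambda_k\ell_i(x^{k+1})<\infty\qquad(i\in I^+).\tag{13}$$

Hence $I^+\subset I(y)$ for all $y\in\Omega$. By (8) and (13), $\Gamma(y,x^k)$ converges for each $y\in\Omega^+:=\Omega\cap Z_{I^+}$. By Lemma 4(iii), $\Omega^+$ has at most one element. It therefore suffices to prove $\Omega=\Omega^+$.

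Suppose $\bar y\in\Omega\setminus\Omega^+$. By Lemma 6(ii), there is a degenerate index $j$, and $I(y)=I^*=I^+\cup\{j\}$ for all $y\in\Omega\setminus\Omega^+$.

*Claim.* Let $W$ be open in $(Y,\varrho)$, with $\Omega^+\subset W$ and $\bar y\notin W$. Then infinitely many iterates lie in $W$. Moreover, (12) holds with $y=\bar y$ for all windows with $x^k\notin W$ for $k_n\le k\le k_n'$.

To prove the claim, apply Lemma 7 with $I=I^+$, so that $\rho_I=\ell_j$, at each point of the weakly compact set $\Omega\setminus W$. Select a finite subcover $\{U_r\}$, with associated $u_r,q_r,\gamma_r$. For large $k$, each $x^k\notin W$ lies in some $U_r$.

We have $\ell_j(u_r)>0$. Otherwise (3) and (7) would make $\Gamma(u_r,x^k)$ bounded, contrary to Lemma 4(i). The vectors $(u_r-x^*)/\ell_j(u_r)$ have the same inner products with each $a_i$, $i\in I^*$. By (3) and (7), the nonnegative sequences

$$g_k^r=\Gamma(u_r,x^k)/\ell_j(u_r)$$

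therefore differ from one another by bounded amounts. Write $g_k=g_k^1$.

Fix $N$. If $k$ is large and $x^k\in U_r$, Lemma 3 gives $\langle q_r,x^{k+i}-u_r\rangle\ge\gamma_r/2$ for $i=1,\dots,N$. Summing (5), we find $c_1,c_2>0$, independent of $N$, such that

$$g_k-g_{k+N}\ge2c_1\sum_{i=k}^{k+N-1}\lambda_i-c_2$$

for all large $k$ with $x^k\notin W$. Choose $N\ge c_2/c_1$. The right-hand side is then at least $c_1\sum_{i=k}^{k+N-1}\lambda_i$. Adding over consecutive blocks of length $N$ gives

$$c_1\sum_{i=k}^{k'}\lambda_i\le g_k\qquad\text{if $k$ is large and }x^k,\dots,x^{k'}\notin W.$$

So the sequence cannot remain outside $W$ forever. Also, (9) holds for every $u_r$ on all sufficiently late windows outside $W$. Lemma 7, applied for each $r$, gives $\sum_{k_n\le k<k_n'}\lambda_k\ell_j(x^{k+1})\to0$. Together with (13) and with (8) for $\bar y$ and $I=I^*$, this proves the claim.

If $\Omega^+$ were empty, the claim with $W=\emptyset$ would be contradictory. So $\Omega^+=\{y^+\}$. Put

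$$\Delta_k=\Gamma(\bar y,x^k)-\Gamma(y^+,x^k).$$

By Lemma 2, there is $\varepsilon\in(0,\frac12\varrho(\bar y,y^+))$ such that $\Delta_k>0$ for all large $k$ with $\varrho(x^k,y^+)<2\varepsilon$. Let $W$ be the open $\varrho$-ball of radius $\varepsilon$ about $y^+$. Take $x^{k_n}\rightharpoonup\bar y$, and let $k_n'+1$ be the first index after $k_n$ at which the sequence lies in $W$.

Since $\varrho(x^{k+1},x^k)\to0$, we have $\Delta_{k_n'}>0$ for large $n$. On the other hand, the claim, the convergence of $\Gamma(y^+,x^k)$ and Lemma 2 give

$$\limsup\Delta_{k_n'}\le\limsup\Delta_{k_n}<0.$$

This contradiction proves $\Omega=\Omega^+$. ∎

We can now state the main result.

**Theorem 2.** *Let A1–A3, A5, A6 and B1–B9 hold, and suppose that one of the following is true:*

- *(E1) A4 holds and $\mathcal Q$ is paramonotone on $\bar S$.*
- *(E2) A4 holds, $X^*\cap S\ne\emptyset$, and $\mathcal Q+\mathcal N_K$ is maximal monotone.*
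- *(E3) C1, C2 and C4 hold, $K$ is polyhedral, and $\mathcal Q$ is single-valued and either analytic or densely defined and affine.*
- *(E4) C1–C4 hold, and $\mathcal Q$ is strictly monotone modulo a finite-dimensional subspace in the sense of Lemma 9(b), for instance $\dim\ker\mathcal B<\infty$.*
- *(E5) C1–C4 hold, and at most one index is degenerate.*

*Then the GPPM iterates converge weakly to a solution of (P). If, in addition, $\mathcal B$ has closed range and finite-dimensional kernel, they converge strongly.*

*Proof.* In cases E1 and E2, Lemma 5 gives $\Omega\subset X^*\cap\bar S$. By Lemmas 3 and 4(iii), $\Omega$ is a single point. Cases E3 and E4 follow from Lemma 9 and Theorem 1. Case E5 is Lemma 10.

Let $\bar x$ be the limit. By Lemma 3, $|x^k-\bar x|_{\mathcal B}\to0$. If $\mathcal B$ has closed range, it is coercive on $(\ker\mathcal B)^\perp$, so the component of $x^k-\bar x$ in this subspace tends to zero in norm. The component in a finite-dimensional kernel tends to zero by weak convergence. ∎

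**Remark 2.** Theorem 2 contains Theorem 2 of [KT]. Subdifferentials are paramonotone, so D2 and D3 each imply E1. Under D1 we have $X^*\subset D(\mathcal Q)\cap K\subset S$ and $\mathcal Q+\mathcal N_K=\mathcal Q+\mathcal N_{K\cap\bar S}$, so E2 holds.

**Remark 3.** We do not claim convergence for every maximal monotone operator with boundary solutions. With two or more degenerate constraints, and outside E1–E4, we have only the criterion of Theorem 1. Condition C1 also excludes zones given by infinitely many pointwise constraints.

## Appendix

**Lemma A.1.** *Under C1, condition C2 holds in each of the following cases:*

(i) *$h$ is Hölder continuous on bounded subsets of $\bar S$.*

(ii) *$h=h_0+\sum_i\psi_i\circ\ell_i$, where $\nabla h_0$ is bounded on bounded subsets of $S$, and each $\psi_i$ is convex and continuous on $[0,\infty)$ and differentiable on $(0,\infty)$.*

*Proof.* (i) With a Hölder exponent $\nu\in(0,1]$, convexity gives

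$$\langle\nabla h(x),d\rangle\ge\frac{h(x)-h(x-sd)}{s}\ge-Cs^{\nu-1}.$$

(ii) Let $c=\langle a_i,d\rangle$. If $c\le0$, the term $c\,\psi_i'(\ell_i(x))$ is bounded below on bounded sets. If $c>0$, then $\ell_i(x)\ge sc$, so the term is at least $c\,\psi_i'(sc)$. The negative part of this function of $s$ is nonincreasing. It is integrable because $\psi_i$ is continuous at $0$. ∎

**Example A.1.** Let $K=K^k=\bar S$ with $S$ as in C1, let $\mathcal B=0$, and take

$$h(x)=\tfrac12\|x\|^2+\sum_i\ell_i(x)\ln\ell_i(x).$$

Conditions A3, A5, B1–B4 and C4 are immediate, and C2 follows from Lemma A.1. The remaining conditions on $h$ are checked as follows.

- B5 and B7 follow from $\Gamma(x,y)\ge\frac12\|x-y\|^2$.
- In B6 we have $\|v^k-y^k\|\to0$, and the entropic parts of $\Gamma(v,v^k)$ and $\Gamma(v,y^k)$ tend to zero.
- In B8 the quadratic part tends to $\|v-y\|^2$, and the entropic terms are eventually nonnegative.
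- For B9, $h-\langle z,\cdot\rangle$ attains its minimum on $\bar S$. The minimizer lies in $S$, since at a boundary point the derivative towards $S$ is $-\infty$.

If $\mathcal Q$ is analytic, or densely defined and affine, A1 follows from the sum theorem and A2 from density. So, under A6, the method converges weakly for every solvable problem of this kind.

One instance is $\mathcal Q(x)=\partial x/\partial\xi_1-f$ in $L^2$ of the two-dimensional torus. Its linear part is skew-adjoint and unbounded, with an infinite-dimensional kernel. If $S\ne X$, none of D1–D3 holds.

**Example A.2.** Let $f$ be proper, convex and lower semicontinuous on a Hilbert space $H$. Let $g_1,\dots,g_m$ be convex and continuous on $H$, and suppose that $\min\{f(u):g(u)\le0\}$ has a Kuhn–Tucker pair. With $K=H\times\mathbb R^m_+$, the operator

$$\mathcal Q(u,z)=\Big(\partial f(u)+\sum_iz_i\partial g_i(u)\Big)\times\big(-g(u)+\mathcal N_{\mathbb R^m_+}(z)\big)$$

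is maximal monotone (Rockafellar, 1970). Take $\ell_i(u,z)=z_i$ and the setting of Example A.1. Conditions A1 and A2 are clear. Condition C3 holds as well: adding $\mathcal N_{G_I}$ gives the product of the normal cone operator of $\{0\}\subset\mathbb R^I$ and the Kuhn–Tucker operator of the remaining constraints.

Under A6, the primal-dual iterates therefore converge weakly if $f$ is strictly convex, by E4. By E5, they also converge weakly for arbitrary $f$ if every constraint, with at most one exception, is inactive or has a positive multiplier at some Kuhn–Tucker pair. This includes all such programs with a single constraint.
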